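\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,booktabs,graphicx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tb}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Sd}{\dot S}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\curl}{curl}
\renewcommand*{\d}{\mathop{}\!\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\LARGE\bfseries Imitating dissipative diffusions by equilibrium relaxation with one hidden coordinate}
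\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fully observed diffusion determines its energy landscape and its entropy production rate. In applications, these quantities are learned from a few coordinates of a larger system, recorded for a finite time after a perturbation. We determine what such data can certify. Consider any stationary diffusion on $\R^D$ with smooth coefficients, a bounded positive definite diffusion matrix and a finite entropy production rate $\Sd$. For every $T$ and $\varepsilon$, we construct a system with detailed balance and one hidden coordinate whose observed path on $[0,T]$ has the law of this diffusion, up to $\varepsilon$ in total variation. The hidden coordinate interacts only through a potential. The system starts in a Gibbs state, a constant force is switched on, and the mean work is at most $\Sd T+\varepsilon$. The cost $\Sd T$ is optimal among all reversible Markov systems and all encoders. We also show that a stored free energy $F$ sustains accurate imitation for a time asymptotic to $F/\Sd$, and no longer. Learned irreversibility can therefore certify dissipation during the observation window, but it cannot by itself certify that the underlying dynamics breaks detailed balance.
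\end{abstract}

\section{Introduction}

Probability currents distinguish a driven steady state from thermal equilibrium, and the entropy production rate (EPR) measures their strength~\cite{dacosta}. Inferring the EPR from trajectories is a common way to decide whether a system breaks detailed balance.

Zhu, Soh, Pavliotis and Li~\cite{zhu} recently proposed a neural model for this purpose, called Universal and Identifiable Dissipative Dynamics (UIDD). They show that the landscape and the irreversible drift of an ergodic diffusion are uniquely determined. They also recall that projecting a stationary process cannot increase its EPR. Their main application goes beyond both statements. A three-dimensional diffusion is fitted to a polymer chain that stretches after a flow is switched on, and the positive EPR of the fit is read as a property of the chain. These data are both projected and transient.

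Can identifiability be extended to such data? One might hope so when the fit is excellent. If the observed process cannot be told from a stationary Markov diffusion, neither the hidden variables nor the initial condition seem to matter. It is an old idea that a large reservoir can keep a subsystem in a steady state while the whole relaxes~\cite{geqian}. Wang and Qian~\cite{wangqian} made it precise for finite Markov chains and for diffusions on a torus with a locally gradient drift, by passing to a covering space. That method does not apply on $\R^D$, where irreversibility comes from the curl of the force, which no covering removes. A driven hidden medium can generate a curl~\cite{basu,maes}, but it generally adds memory and dissipation of its own. Table~\ref{tab} summarizes these constructions.

\begin{table}[htbp]
\centering
\resizebox{\linewidth}{!}{
\begin{tabular}{l|l|l|l}
\toprule
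Construction & Underlying system & Targets & What is matched\\
\midrule
Periodic driving~\cite{raz} & time-dependent & finite Markov chains & time averages\\
Hidden pumps~\cite{pumps} & time-dependent & Markov chains & coarse-grained rates\\
Driven media~\cite{basu,maes} & no detailed balance & particular rotational forces & mean force on a slow probe\\
Covering spaces~\cite{wangqian} & reversible, infinite measure & chains; curl-free drifts on a torus & path law; long-time cost\\
This work & reversible, Gibbs probability & all diffusions in Assumption~\ref{ass} & path law and cost, up to $\varepsilon$\\
\bottomrule
\end{tabular}}
\caption{Ways of producing an apparent non-equilibrium steady state.}
\label{tab}
\end{table}

We show that the extension fails already with one hidden coordinate. A single overdamped variable, coupled through a potential and driven by its own additive noise, can generate an arbitrary curl. The memory it leaves in the observed path and the extra dissipation it causes can be made arbitrarily small \emph{at the same time}. This is our main result. A matching lower bound, obtained from the second law, then identifies exactly how much dissipation the data certify.

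\section{Results}

\subsection{Targets and Relaxing Equilibrium Systems}

The target is the stationary It\^o diffusion
\begin{equation}\label{eq:target}
\d\Z_t=g(\Z_t)\d t+\sigma(\Z_t)\d\B_t,\qquad M=\sigma\sigma^\top/2,\qquad \Z_0\sim\rho=e^{-V}.
\end{equation}
Its irreversible drift $v$ and its EPR are~\cite{dacosta,zhu}
\[
v=g+M\nabla V-\nabla\cdot M,\qquad \Sd=\int v^\top M^{-1}v\,\rho\d z ,
\]
and stationarity gives $\nabla\cdot(\rho v)=0$.

\begin{assumption}\label{ass}
The coefficients $g$ and $\sigma$ are smooth, and $M$ is bounded and positive definite. Equation~\eqref{eq:target} does not explode, $\rho$ is an invariant probability density, and $\Sd<\infty$.
\end{assumption}

This assumption is in force throughout. By ellipticity, $\rho$ is smooth and positive and the target is ergodic. We write $\PP$ for its law on $C([0,T];\R^D)$.

A \emph{relaxing equilibrium system} consists of a time-homogeneous Markov process $X_t$ on a Polish space, reversible with respect to a probability measure $\pi$, an initial law $p_0$, and a measurable encoder $\Z_t=\varphi(X_t)$. If $p_t$ is the law of $X_t$, the excess free energy in thermal units is
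\[
F_t=\KL(p_t\,|\,\pi).
\]
We require $F_0<\infty$. We call $F_0$ the \emph{stored} and $F_0-F_T$ the \emph{dissipated} free energy. The stationary EPR of every such system is zero.

Our examples have $X=(\Z,Y)\in\R^{D+1}$, $\pi\propto e^{-U}$ and
\begin{equation}\label{eq:micro}
\begin{aligned}
\d\Z_t&=\big[-M(\Z_t)\nabla_zU(\Z_t,Y_t)+\nabla\cdot M(\Z_t)\big]\d t+\sigma(\Z_t)\d\B_t,\\
\d Y_t&=-\partial_yU(\Z_t,Y_t)\d t+\sqrt2\d B'_t,
\end{aligned}
\end{equation}
where $B'$ is independent of $\B$. This is a UIDD model whose antisymmetric part vanishes. For $M=I$ it is ordinary overdamped Langevin dynamics.

\subsection{Mathematical Characterization}

\paragraph{Imitation}
The following theorem is proved in Methods~\ref{app:hidden} and~\ref{app:imitation}.

\begin{theorem}\label{thm:main}
Let the target satisfy Assumption~\ref{ass}, and let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] For every $T>0$ there are a smooth potential $U_0$ on $\R^{D+1}$ and a force $c>0$ with the following properties. Put $U=U_0-cy$. Both $e^{-U_0}$ and $e^{-U}$ are integrable. If~\eqref{eq:micro} starts from $p_0\propto e^{-U_0}$, the law $\QQ$ of $(\Z_t)_{0\le t\le T}$ satisfies
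\[
\|\QQ-\PP\|_{\rm TV}\le\varepsilon,\qquad F_0-F_T\le c\,\E[Y_T-Y_0]\le \Sd T+\varepsilon .
\]
\item[(b)] For every sufficiently large $T$ there are a smooth $U$ with $e^{-U}$ integrable and an initial law for~\eqref{eq:micro} such that
\[
\|\QQ-\PP\|_{\rm TV}\le\varepsilon,\qquad F_0\le(\Sd+\varepsilon)T .
\]
\end{enumerate}
\end{theorem}

The potentials depend on $T$ and $\varepsilon$. The distance is taken on continuous paths, so faster sampling does not expose the hidden coordinate. For $N$ independent paths it is at most $N\varepsilon$. Letting $\varepsilon\to0$ gives the following consequence.

\begin{corollary}\label{cor:test}
Consider any test based on $N$ independent observed paths on $[0,T]$. Suppose that it rejects detailed balance with probability at most $\delta$ for every system of the kind in Theorem~\ref{thm:main}(a). Then it rejects with probability at most $\delta$ for every target, however large $\Sd$ is.
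\end{corollary}

\paragraph{Optimal Cost}
More hidden variables and nonlinear encoders do not lower the cost (Methods~\ref{app:lower}).

\begin{theorem}\label{thm:lower}
Let $0\le S'<\Sd$. For every sufficiently small $\Delta>0$ there is $\varepsilon>0$ such that the following holds for all $T$. If, in a relaxing equilibrium system, each pair $(\Z_{k\Delta},\Z_{(k+1)\Delta})$ with $(k+1)\Delta\le T$ is within $\varepsilon$ of the target pair in total variation, then
\[
F_0-F_T\ge S'(T-2\Delta).
\]
\end{theorem}

Let $\Sigma_\varepsilon(T)$ and $\mathcal F_\varepsilon(T)$ be the infima of the dissipated and the stored free energy, over all relaxing equilibrium systems whose observed finite-dimensional laws on $[0,T]$ are within $\varepsilon$ of those of the target. Since $F_T\ge0$, the two theorems give
\begin{equation}\label{eq:sharp}
\lim_{\varepsilon\to0}\Sigma_\varepsilon(T)=\Sd T\quad\text{for every }T,\qquad
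\lim_{\varepsilon\to0}\limsup_{T\to\infty}\Big|\frac{\mathcal F_\varepsilon(T)}{T}-\Sd\Big|=0 .
\end{equation}
The EPR is thus the least rate at which a system with detailed balance must spend free energy to imitate the target. For $\Sd>0$, the second identity is the precise sense in which a store $F$ lasts for the time $F/\Sd$.

\paragraph{The Fitted Drift}
A related bound holds for the learned model without any assumption that the fit is good. Let $X=(\Z,Y)\in\R^D\times\R^d$ solve $\d X=-\nabla U\d t+\sqrt2\d B$, with $U$ smooth, $e^{-U}$ integrable and $F_0<\infty$. Put $\bar p=T^{-1}\int_0^Tp_t\d t$, and let $\bar\rho$ be its $z$-marginal. The expected continuous-time log-likelihood of an autonomous drift for $\Z$ is maximized by the conditional mean force $f$. Define it and the conditional variance by
\[
f(z)=-\E_{\bar p}[\nabla_zU\mid z],\qquad \mathcal V(z)=\E_{\bar p}\big[|\nabla_zU+f|^2\mid z\big].
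\]

\begin{proposition}\label{prop:curl}
If $\int|\nabla_zU|^2\bar p<\infty$, then
\[
\frac{F_0-F_T}{T}\ge\int\Big(|f-\nabla\log\bar\rho|^2+\frac{|\curl f|^2}{\mathcal V}\Big)\bar\rho\d z ,
\]
where $|\curl f|^2=\sum_{i<j}(\partial_if_j-\partial_jf_i)^2$ and $0/0=0$.
\end{proposition}

When $\bar\rho$ is stationary for the fit, the first term is the learned EPR. The second term is an excess that is small only if the hidden force fluctuates strongly. This is the difficulty in Theorem~\ref{thm:main}: the fluctuations must be large, and yet they must leave no trace in the observed path.

\subsection{Polymer Stretching Dynamics}

The chain simulated in~\cite{zhu} has no hydrodynamic interactions, and the flow $\dot\epsilon\,(x,-y,0)$ is a gradient. As Kramers observed~\cite{kramers}, such a flow only changes the potential energy. Measure the positions of the $n$ beads from their center of mass, in rod lengths, and let $\tau_d$ be the rod diffusion time. The flow then adds the energy $-H$, where
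\[
H=\tfrac12\dot\epsilon\,\tau_d\sum_{i=1}^n(x_i^2-y_i^2).
\]
The continuous-time dynamics of the conformation therefore satisfies detailed balance, and its stationary EPR is zero at every strain rate. Equilibrating the chain and then switching on the flow produces a relaxing equilibrium system. The positive EPR learned from these simulations is thus not the stationary EPR of the chain.

Its free energy is easy to bound. We have $\pi\propto e^Hp_0$, and $\E_{p_0}H=0$ by isotropy. Also $\sum_ix_i^2=n^{-1}\sum_{i<j}(x_i-x_j)^2\le n^3/12$. Hence
\[
F_0=\log\E_{p_0}e^H\le\dot\epsilon\,\tau_dn^3/24 .
\]
For the values $n=300$ and $T=10^4\tau_d$ of~\cite{zhu}, this gives $F_0/T\le112.5\,\dot\epsilon$. We do not claim that this particular chain imitates a steady state accurately. These remarks also do not cover the DNA experiments of~\cite{zhu}, which involve feedback control and hydrodynamic interactions.

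\section{Discussion}

The identifiability theorem of~\cite{zhu} concerns fully observed diffusions, and its projection inequality concerns stationary systems. Theorem~\ref{thm:main} shows that the two restrictions cannot be dropped together, even when the observations pass every check of stationarity and of the Markov property. What remains is the lower bound $\Sd T$ on the dissipated free energy, and by~\eqref{eq:sharp} it cannot be improved. To rule out detailed balance one needs further information, such as a bound $F$ on the stored free energy together with a window longer than $F/\Sd$.

Our potentials develop fine structure as $\varepsilon\to0$. We have not determined the cost of imitation under a bound on the derivatives of $U$, or for convex $U$.

\appendix
\section*{Methods}

\section{Comparison to Existing Constructions}

\paragraph{Lifts and Pumps}
The closest earlier result is that of Wang and Qian~\cite{wangqian}. As they do, we unroll a circle so that a driving force becomes a potential. In their work the circle belongs to the observed state space and the force is already curl-free. Here the circle is hidden, and the task is to convert a curl in $\R^D$ into a force around it. The hidden pumps of~\cite{pumps} can dissipate less than the apparent entropy production. They use an external time-dependent protocol, so Theorem~\ref{thm:lower} does not apply to them.

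\paragraph{Borrowed Tools}
That fine corrugations of a potential reduce the mobility is classical~\cite{lifson,ddp}. We use this in the hidden direction only. We control total variation by the second-moment method with two replicas~\cite{ingster}. Theorem~\ref{thm:main}(b) uses a forward--backward martingale decomposition in the manner of~\cite{lyons}. Theorem~\ref{thm:lower} is a form of the known principle that coarse-graining lowers dissipation~\cite{esposito}, written with the variational objective of~\cite{kim}. The main new ingredient is Lemma~\ref{lem:hidden}.

\section{Theoretical Results}

Write $\langle a,b\rangle_M=a^\top Mb$, $|a|_M^2=\langle a,a\rangle_M$ and $\Tb=\R/\mathbb Z$. We use two standard facts. First, an elliptic diffusion with smooth coefficients and bounded mobility that is symmetric with respect to a finite measure does not explode, because cutoff functions tending to $1$ have energy tending to $0$~\cite[Section 1.6]{fot}. Second, suppose we add a drift equal to the mobility times a bounded vector field, and a bounded zeroth-order term. The Girsanov--Feynman--Kac semigroup is then the $L^2$ semigroup of the perturbed form. In particular, its norm is at most $e^{\eta t}$ if its generator $\mathcal L$ satisfies $\langle f,\mathcal Lf\rangle\le\eta\|f\|^2$ for all $f\in C_c^\infty$.

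\subsection{Reduction to Compactly Supported Currents}

\begin{lemma}\label{lem:compact}
In the norm $\|w\|_*^2=\int w^\top M^{-1}w\,\rho$, the field $v$ is a limit of fields $\tilde v\in C_c^\infty$ with $\nabla\cdot(\rho\tilde v)=0$.
\end{lemma}

\begin{proof}
Let $w$ be orthogonal to all such $\tilde v$. Then $M^{-1}w$ annihilates all smooth compactly supported divergence-free fields. By de Rham's theorem, $M^{-1}w=\nabla\psi$ with $\psi\in H^1_{\rm loc}$. Let $\psi_k$ be the truncation of $\psi$ at $\pm k$, and let $\chi\in C_c^\infty$ equal $1$ near the origin. Then $\int\rho v\cdot\nabla[\chi(z/j)\psi_k]=0$. Both $\rho v$ and $\rho v\cdot\nabla\psi$ are integrable. Letting $j\to\infty$ and then $k\to\infty$ gives $\int\rho v\cdot\nabla\psi=0$. Thus $w$ is orthogonal to $v$.
\end{proof}

Replace $v$ by $\tilde v$ in the drift, keeping $M$ and $\rho$. By Girsanov's theorem, the new path law $\tilde\PP$ satisfies $\KL(\PP|\tilde\PP)\le\frac T4\|v-\tilde v\|_*^2$. The new EPR $\|\tilde v\|_*^2$ tends to $\Sd$. For a given $T$ we may therefore work with a target for which
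\[
\alpha:=M^{-1}v\in C_c^\infty(\R^D;\R^D).
\]

\subsection{The Hidden Coordinate}\label{app:hidden}

We first place the hidden coordinate $s$ on $\Tb$. It has a constant mobility $\Gamma$ and a conditional density $\nu(z,s)$, and it releases an energy $\Phi(z,s)$ that increases by $h$ in each turn. Set
\[
\xi=\nabla_z\log\nu,\qquad \zeta=\nabla_z\Phi-\alpha,\qquad
\cE_z(f)=\Gamma\int_0^1(\partial_sf)^2\nu\d s,\qquad R(z)=\int_0^1\frac{\d s}{\Gamma\nu}.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:osc}
(\max f-\min f)^2\le R(z)\,\cE_z(f),\qquad f\in H^1(\Tb).
\end{equation}
A prime on $\nu$, $\xi$ or $\zeta$ denotes evaluation at $(z,s')$. For $f\in H^1(\Tb^2)$ put
\[
\|f\|_z^2=\iint f^2\nu\nu',\qquad \cE_z^{(2)}(f)=\Gamma\iint\big[(\partial_sf)^2+(\partial_{s'}f)^2\big]\nu\nu' .
\]
Two functions will appear in the energy estimates:
\begin{align*}
\Psi_1&=-\tfrac12\langle\alpha,\xi\rangle_M+\tfrac12|\zeta|_M^2,\\
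\Psi_2&=-\tfrac12\langle\alpha,\xi+\xi'\rangle_M+\tfrac14|\zeta+\zeta'|_M^2+\tfrac12\langle\xi+\zeta,\xi'+\zeta'\rangle_M .
\end{align*}

\begin{lemma}\label{lem:hidden}
Let $\alpha\in C_c^\infty$. There is a constant $C$ such that, for every $\eta\in(0,1)$, one can find $h\in(0,\eta)$, $\Gamma>0$, and smooth functions $\nu>0$ and $\Phi$ on $\R^D\times\R$ with the following properties. The functions $\nu$ and $\Phi-hs$ are $1$-periodic in $s$ and independent of $z$ outside a compact set, $\int_0^1\nu\d s=1$, and for every $z$:
\begin{enumerate}
\item[(i)] $\nu\,\partial_s\Phi$ does not depend on $s$, and $|\Phi-hs|$, $\cE_z(\Phi)$ and $R(z)$ are at most $\eta$;
\item[(ii)] $|\zeta|\le C$ and $\int_0^1|\zeta|^2\nu\d s\le\eta$;
\item[(iii)] $\iint\Psi_jf^2\nu\nu'\le\frac12\cE_z^{(2)}(f)+\eta\|f\|_z^2$ for $j=1,2$ and all $f\in H^1(\Tb^2)$.
\end{enumerate}
\end{lemma}

The idea is to hold the hidden particle between thin barriers that move along local primitives of $\alpha$. When $z$ passes from one small cell to the next, one barrier is lowered and another is raised. Neighboring barriers have slightly different slopes, which produces a force of size $h^{-1/3}$. The particle crosses the barriers at a rate $K$. The visible effect of that force is then of order $h^{-4/3}/K$, and the hidden dissipation is $h^2K$. Both are small for $K=h^{-5/3}$.

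\begin{proof}
We choose, in this order, a small $h$, a small $\tau$ and a large integer $n$. Put
\[
\delta=h^{2/3},\qquad K=h^{-5/3},\qquad m=7^D+1 .
\]
Constants $C$ and $O(\cdot)$ depend only on $\alpha$, $M$ and $D$. Further dependence is shown by subscripts. All estimates are uniform in $z$.

\emph{Step 1: separated local primitives.}
Let $\mathcal B$ be a closed ball containing $\supp\alpha$. List the points of $\delta\mathbb Z^D$ within distance $3$ of $\mathcal B$ as $z_1,z_2,\dots$, and let $Q_k$ be the open cube of side $4\delta$ centered at $z_k$. Take the corresponding members $\phi_k\ge0$ of a smooth lattice partition of unity, supported in the concentric cubes of side $2\delta$. Put $\phi_0=1-\sum_{k\ge1}\phi_k$ and $Q_0=\{\dist(z,\mathcal B)>1\}$. For each $k\ge0$, choose a smooth $\chi_k$ with values in $[0,1]$, supported in $Q_k$ and equal to $1$ on $\supp\phi_k$. All these functions can be taken to have gradient $O(1/\delta)$. Each cube meets at most $m-1$ of the other sets $Q_l$.

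Define $\theta_0=0$ and $\theta_k(z)=h^{-1}\alpha(z_k)\cdot(z-z_k)+c_k$ for $k\ge1$. Then
\begin{equation}\label{eq:slope}
|h\nabla\theta_k-\alpha|\le C\delta\quad\text{on }Q_k .
\end{equation}
For $k\ne l$, the oscillation of $\theta_k-\theta_l$ on $Q_k\cap Q_l$ is therefore $O(\delta^2/h)=O(h^{1/3})$. Choose $c_1,c_2,\dots$ successively so that
\begin{equation}\label{eq:sep}
\dist(\theta_k-\theta_l,\mathbb Z)\ge\frac1{4m}\quad\text{on }Q_k\cap Q_l,\qquad k\neq l .
\end{equation}
This is possible because each earlier neighbor excludes, modulo $1$, an arc of length at most $1/(2m)+O(h^{1/3})<1/m$.

\emph{Step 2: two staircases.}
Choose smooth probability densities $a$ and $q$ on $\Tb$ as follows. The density $a$ is supported in $[-2h,2h]$ and equals a constant $a(0)\ge1/(4h)$ on $[-h,h]$. The density $q$ is supported in $[-h,h]$ and satisfies $q\le1/h$. Let $\bar a$ and $\bar q$ be the primitives of $a-1$ and $q-1$ that vanish at $0$. They are periodic and bounded by $1$. For $x\in\R$ set
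\[
G(z,x)=x+\frac1{2m}\sum_k\chi_k\,\bar a(x-\theta_k),\qquad
\Lambda(z,x)=x+(1-\tau)\sum_k\phi_k\,\bar q(x-\theta_k).
\]
Both functions increase by $1$ when $x$ does, and
\[
|\Lambda-G|\le\tfrac32,\qquad \partial_xG\ge\tfrac12,\qquad
\partial_x\Lambda=\tau+(1-\tau)\sum_k\phi_k\,q(x-\theta_k).
\]
For each $k$ with $z\in\supp\phi_k$, call the arc $I_k(z)=[\theta_k(z)-h,\theta_k(z)+h]\subset\Tb$ a \emph{barrier}. There are between $1$ and $m$ barriers. By~\eqref{eq:sep}, the gaps between them have length at least $1/(8m)$. Off the barriers, $\partial_x\Lambda=\tau$.

Let $\beta=-\nabla_zG/\partial_xG$. On $I_k(z)$ we have $\chi_k=1$, $\nabla\chi_k=0$ and $a(x-\theta_k)=a(0)$. We also have $a(x-\theta_l)=0$ for every other $l$ with $z\in Q_l$. Hence $\partial_xG$ is constant in $x$ on $I_k(z)$ and at least $1/(8mh)$, and
\[
(\nabla\theta_k-\beta)\,\partial_xG
=\nabla\theta_k+\frac1{2m}\sum_{l\ne k}\big[\bar a(x-\theta_l)\nabla\chi_l+\chi_l(\nabla\theta_l-\nabla\theta_k)\big].
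\]
The right side is $O(1/h)$, and its $x$-derivative is $O(1/\delta)$. Therefore
\begin{equation}\label{eq:beta}
|\beta-\nabla\theta_k|\le C,\qquad|\partial_x\beta|\le C\qquad\text{on }I_k(z).
\end{equation}

We record two consequences. First, $J=\beta-\alpha/h$ is $O(h^{-1/3})$ on the barriers, by~\eqref{eq:slope}. For fixed $z$, let $J^0$ agree with $J$ on the barriers and interpolate linearly across the gaps, and let $J^1=J-J^0$. These are periodic Lipschitz functions of $x$ that do not depend on $\tau$, and
\begin{equation}\label{eq:J}
|\partial_xJ^0|\le Ch^{-1/3},\qquad|J^1|+|\partial_xJ^1|\le C_h,\qquad J^1=0\text{ on the barriers}.
\end{equation}
We will not differentiate them in $z$. Second, let $\zeta_\infty=h(\nabla_z\Lambda+\beta\,\partial_x\Lambda)-\alpha$. With $q$ and $\bar q$ evaluated at $x-\theta_k$,
\[
\zeta_\infty=(1-\tau)\sum_k\big[h\bar q\,\nabla\phi_k+\phi_k\,h\nabla\theta_k+h\phi_kq\,(\beta-\nabla\theta_k)\big]+\tau h\beta-\alpha .
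\]
For $\tau$ small in terms of $h$, \eqref{eq:slope} and~\eqref{eq:beta} show that $\zeta_\infty$ is $O(1)$ on the barriers and $O(h^{1/3})$ off them. Thus
\begin{equation}\label{eq:zeta}
|\zeta_\infty|\le C,\qquad\int_0^1|\zeta_\infty|^2\d x\le Ch^{2/3}.
\end{equation}

\emph{Step 3: constant mobility.}
Use $s=G(z,x)$ as the hidden coordinate, with inverse $x(z,s)$. Put
\[
\lambda(z,s)=\Lambda(z,x(z,s)),\qquad\mu=\partial_sx,\qquad r=K^{-1}\partial_s\lambda .
\]
At fixed $s$ we have $\nabla_zx=\beta$ and $h\nabla_z\lambda-\alpha=\zeta_\infty$. The functions $\mu$ and $r$ are smooth, positive, periodic in $s$, and independent of $z$ outside a compact set. We can therefore fix $\Gamma$ with $\Gamma\mu r\ge2$ everywhere.

The function $\mathcal I(A)=\int_0^1e^{\pm A\cos2\pi u}\d u$ is a diffeomorphism from $(0,\infty)$ onto $(1,\infty)$. Define a smooth $A(z,s)$ by $\mathcal I(A)^2=\Gamma\mu r$, and set
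\[
\nu=\frac{\mu\,e^{A\cos2\pi ns}}{\kappa_n(z)\,\mathcal I(A)},\qquad
r_n=\frac1{\Gamma\nu}=\frac{\kappa_n(z)\,r\,e^{-A\cos2\pi ns}}{\mathcal I(A)},
\]
where $\kappa_n$ normalizes $\nu$. Then $R=\int_0^1r_n\d s$. Finally, put
\[
x_n(z,s)=x(z,0)+\int_0^s\nu,\qquad\Phi(z,s)=h\lambda(z,0)+\frac hR\int_0^sr_n .
\]
Let $n\to\infty$ and average the fast periodic factors, both in these integrals and in their $z$-derivatives. This gives
\[
\kappa_n\to1,\qquad R\to1/K,\qquad x_n\to x,\qquad\Phi\to h\lambda,
\]
uniformly together with their $z$-gradients. Likewise, $\nu\d s\to\mu\d s$ and $r_n\d s\to r\d s$, uniformly on families of test functions with bounded Lipschitz norm. Moreover $|\xi|\le C_{h,\tau}$ for all $n$, because $\cos2\pi ns$ does not depend on $z$.

We have $\Gamma\nu\,\partial_s\Phi=h/R$ and $\cE_z(\Phi)=h^2/R\to h^{1/3}$. For large $n$, also $|\Phi-hs|\le2h$ and $R\le2/K\le1$. By~\eqref{eq:zeta}, $|\zeta|\le C$ and $\int|\zeta|^2\nu\le Ch^{2/3}$. This proves (i) and (ii) for small $h$.

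\emph{Step 4: the form bound.}
We have $\xi\nu=\partial_s\nabla_zx_n$. Decompose
\[
\nabla_zx_n-\alpha/h=j^0+j^1+j^2,\qquad j^0=J^0(z,x_n),\quad j^1=J^1(z,x_n),\quad j^2=\nabla_zx_n-\beta(z,x_n),
\]
and put $\xi^i=\nu^{-1}\partial_sj^i$. Then $\xi=\xi^0+\xi^1+\xi^2$. Each $j^i$ is periodic, so each $\xi^i$ has $\nu$-mean zero. Since $\partial_sx_n=\nu$, \eqref{eq:J} gives
\[
|\xi^0|\le Ch^{-1/3},\qquad|\xi^1|\le C_h,\qquad|\xi^2|\le C_{h,\tau}.
\]
Let $d_i^2=\sup_z\int_0^1|j^i|^2r_n\d s$. As $n\to\infty$, $j^2\to0$ uniformly, so $d_2\to0$. The function $J^1$ vanishes on the barriers, and $r\d s=\tau K^{-1}\d x$ off them. Hence $\limsup_nd_1^2\le C_h\tau$. For $f\in H^1(\Tb)$ and $i=1,2$, integration by parts and~\eqref{eq:osc} give
\begin{equation}\label{eq:fast}
\Big|\int\xi^if^2\nu\Big|=2\Big|\int j^if\,\partial_sf\d s\Big|
\le2d_i\|f\|_\infty\cE_z(f)^{1/2}\le3d_i\Big(\cE_z(f)+\int f^2\nu\Big).
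\end{equation}

Let $\Psi$ be $\Psi_1$ or $\Psi_2$, and let $f\in H^1(\Tb^2)$ satisfy $\|f\|_z=1$. In $\Psi$, the vector $\xi$ is paired only with vectors that do not depend on $s$, and $\xi'$ only with vectors that do not depend on $s'$. We may thus apply~\eqref{eq:fast} in one variable at a time. Delete the component $\xi^2$ from $\xi$ and from $\xi'$, and then delete $\xi^1$ from both. Call the result $\Psi^0$. In this order, the coefficients are bounded by $C_{h,\tau}$ in the first two deletions and by $C_h$ in the last two. Hence
\begin{equation}\label{eq:delete}
\Big|\iint(\Psi-\Psi^0)f^2\nu\nu'\Big|\le(C_{h,\tau}d_2+C_hd_1)\big(\cE_z^{(2)}(f)+1\big).
\end{equation}
We have $|\Psi^0|\le Ch^{-2/3}$. Since $\xi^0$ has mean zero, $\iint\Psi^0\nu\nu'\le C\int|\zeta|^2\nu\le Ch^{2/3}$. By~\eqref{eq:osc} and subadditivity of the variance under product measures, $\operatorname{Var}f\le R\,\cE_z^{(2)}(f)$. Comparing $f^2$ at two independent points gives $\iint|f^2-1|\nu\nu'\le2(2\operatorname{Var}f)^{1/2}$. Therefore
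\[
\iint\Psi^0f^2\nu\nu'\le Ch^{2/3}+Ch^{-2/3}\big(\cE_z^{(2)}(f)/K\big)^{1/2}\le\tfrac14\cE_z^{(2)}(f)+Ch^{1/3},
\]
where we used $h^{-4/3}/K=h^{1/3}$. Choose $h$ with $Ch^{1/3}\le\eta/2$. Then choose $\tau$, and then $n$, so that the prefactor in~\eqref{eq:delete} is at most $\eta/4$. This proves (iii).
\end{proof}

\subsection{Imitation}\label{app:imitation}

Fix $T$ and $\alpha\in C_c^\infty$, and apply Lemma~\ref{lem:hidden} with small $\eta$. In this subsection $O(\cdot)$ may depend on $T$, $\alpha$ and $M$, unless $T\to\infty$ is specified. On $\R^D\times\Tb$, let $\varpi=\rho\nu\d z\d s$, and let $L_0$ be the symmetric generator with Dirichlet form
\[
\cE(f)=\int\big(|\nabla_zf|_M^2+\Gamma(\partial_sf)^2\big)\d\varpi .
\]
The \emph{periodic system} has generator
\[
L=L_0+\mathcal D,\qquad\mathcal Df=\langle\nabla_z\Phi,\nabla_zf\rangle_M+\Gamma\,\partial_s\Phi\,\partial_sf .
\]
Its $z$-drift is $g+Mb$ with $b=\xi+\zeta$. Its $s$-drift is the bounded function $\Gamma\partial_s(\log\nu+\Phi)$. We lift $s_t$ continuously to $\R$ and write $\Phi_t=\Phi(\Z_t,s_t)$.

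\begin{lemma}\label{lem:tv}
If the periodic system starts from $\varpi$, the law $\QQ$ of its $\Z$-path satisfies $1+\chi^2(\QQ|\PP)\le e^{\eta T}$. In particular, $\|\QQ-\PP\|_{\rm TV}=O(\sqrt\eta)$.
\end{lemma}

\begin{proof}
Let $\Z$ solve~\eqref{eq:target}. Given $\Z$, let $s$ and $s'$ be independent solutions of the hidden equation of the periodic system, each started from $\nu(\Z_0,\cdot)$. By Girsanov's theorem, the periodic system has density
\[
\mathcal G=\exp\Big(\frac12\int_0^Tb^\top\sigma\d\B-\frac14\int_0^T|b|_M^2\d t\Big)
\]
with respect to the law of $(\Z,s)$. Thus $\d\QQ/\d\PP=\E[\mathcal G\mid\Z]$. Define $b'$ and $\mathcal G'$ in the same way from $s'$. Conditional independence and a second change of measure give
\[
1+\chi^2(\QQ|\PP)=\E[\mathcal G\mathcal G']=\E^{(2)}\exp\Big(\frac12\int_0^T\langle b,b'\rangle_M\d t\Big).
\]
Under $\E^{(2)}$, the triple $(\Z,s,s')$ starts from $\varpi_2=\rho\nu\nu'$ and has $z$-drift $g+M(b+b')$.

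Its generator $L^{(2)}$ is the symmetric generator for $\varpi_2$ plus the drift
\[
\big(M(\alpha+\zeta+\zeta'),\ \Gamma\partial_s\Phi(z,s),\ \Gamma\partial_s\Phi(z,s')\big).
\]
Let $f\in C_c^\infty(\R^D\times\Tb^2)$. By (i), the last two components contribute nothing to $\langle f,L^{(2)}f\rangle$. Since $\nabla\cdot(\rho M\alpha)=0$,
\[
\int f\langle\alpha,\nabla_zf\rangle_M\d\varpi_2=-\frac12\int\langle\alpha,\xi+\xi'\rangle_Mf^2\d\varpi_2 .
\]
Also, $f\langle\zeta+\zeta',\nabla_zf\rangle_M\le|\nabla_zf|_M^2+\frac14|\zeta+\zeta'|_M^2f^2$. Together with (iii), these relations yield
\[
\big\langle f,\big(L^{(2)}+\tfrac12\langle b,b'\rangle_M\big)f\big\rangle
\le\int\Big(\iint\Psi_2f^2\nu\nu'-\cE_z^{(2)}(f)\Big)\rho\d z\le\eta\|f\|^2 .
\]
The Feynman--Kac semigroup therefore has norm at most $e^{\eta T}$ on $L^2(\varpi_2)$. Apply it to the constant $1$ and integrate.
\end{proof}

Put $\gamma=|\nabla_z\Phi|_M^2+\Gamma(\partial_s\Phi)^2$. Then $L\Phi=L_0\Phi+\gamma$, and both terms are bounded functions on $\R^D\times\Tb$.

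\begin{lemma}\label{lem:work}
If the periodic system starts from $u_0\varpi$ with $|\log u_0|\le2\eta$, then
\begin{gather*}
\E\int_0^TL_0\Phi\d t=O(\sqrt\eta),\qquad
\E\int_0^T\big|\gamma-|\alpha|_M^2\big|\d t=O(\sqrt\eta),\\
h\,\E[s_T-s_0]=\Sd T+O(\sqrt\eta).
\end{gather*}
\end{lemma}

\begin{proof}
Let $u_t\varpi$ be the law at time $t$, and take norms in $L^2(\varpi)$. Repeat the preceding form computation with one hidden coordinate. This time use $f\langle\zeta,\nabla_zf\rangle_M\le\frac12|\nabla_zf|_M^2+\frac12|\zeta|_M^2f^2$, and apply (iii) with $\Psi_1$ to a function independent of $s'$. We obtain
\[
\frac{\d}{\d t}\|u_t\|^2\le-\cE(u_t)+2\eta\|u_t\|^2 .
\]
Since $\|u_t\|^2=1+\|u_t-1\|^2$ and $\|u_0\|^2\le e^{4\eta}$, it follows that
\[
\sup_{t\le T}\|u_t-1\|^2+\int_0^T\cE(u_t)\d t=O(\eta).
\]
The gradient of $\Phi$ is periodic, so integration by parts gives
\[
\Big|\int u_t\,L_0\Phi\d\varpi\Big|\le\Big(\int\gamma\d\varpi\Big)^{1/2}\cE(u_t)^{1/2}.
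\]
By (i) and (ii), $\int\gamma\d\varpi=O(1)$. This proves the first estimate.

Next, $\big|\gamma-|\alpha|_M^2\big|\le C|\zeta|+\Gamma(\partial_s\Phi)^2$. By (ii), $\int|\zeta|u_t\d\varpi\le\sqrt\eta\,\|u_t\|$. By (i) and~\eqref{eq:osc},
\[
\int\Gamma(\partial_s\Phi)^2u_t\d\varpi\le\eta\int\max_su_t(z,s)\,\rho\d z\le\eta\big(1+\cE(u_t)^{1/2}\big).
\]
This proves the second estimate. Finally, $\int|\alpha|_M^2u_t\d\varpi=\Sd+O(\sqrt\eta)$. It\^o's formula now gives $\E[\Phi_T-\Phi_0]=\Sd T+O(\sqrt\eta)$, and $|\Phi-hs|\le\eta$ gives the third estimate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:compact}, we may assume $\alpha\in C_c^\infty$. On $\R^D\times\R$ define, for $\ell\ge1$,
\[
U_0=V-\log\nu-(\Phi-hs)+\frac{s^2}{2\ell^2},\qquad U=U_0-hs .
\]
Both Gibbs weights are integrable. Put $y=s/\sqrt\Gamma$ and $c=h\sqrt\Gamma$. Written in the variable $s$, system~\eqref{eq:micro} is the lifted periodic system with the additional drift $-\Gamma s/\ell^2$.

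Keep $\eta$ fixed and let $\ell\to\infty$. The law of $(\Z_0,s_0\bmod1)$ converges in total variation to $u_0\varpi$ with $u_0\propto e^{\Phi-hs}$, and $|\log u_0|\le2\eta$. We have $\E s_0^2\le C_\eta\ell^2$, and the remaining $s$-drift is bounded. By Gronwall's inequality, $\sup_{t\le T}\E(s_t-s_0)^2$ is bounded uniformly in $\ell$. The relative entropy of the path law with the additional drift, with respect to the law without it, is therefore
\[
\frac{\Gamma}{4\ell^4}\,\E\int_0^Ts_t^2\d t\longrightarrow0 .
\]
Hence the joint law of the $\Z$-path and of $s_T-s_0$ converges in total variation to that of the periodic system started from $u_0\varpi$. The mean of $s_T-s_0$ converges as well, by uniform integrability. For large $\ell$, Lemmas~\ref{lem:tv} and~\ref{lem:work} and the bound $\|u_0\varpi-\varpi\|_{\rm TV}=O(\eta)$ give
\[
\|\QQ-\PP\|_{\rm TV}=O(\sqrt\eta),\qquad c\,\E[Y_T-Y_0]=\Sd T+O(\sqrt\eta).
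\]
Since $\log(p_0/\pi)=-cy+\text{const}$, we have $F_0<\infty$ and
\[
F_0-F_T=c\,\E[Y_T-Y_0]-\KL(p_T|p_0).
\]
Taking $\eta$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Here $v$, $\Sd$ and $\PP$ refer to the original target, and $T\to\infty$. For each $T$, choose $\tilde v$ from Lemma~\ref{lem:compact} with $T\|v-\tilde v\|_*\to0$, and put $\alpha=M^{-1}\tilde v$. Then choose $\eta\to0$ so small that the errors in Lemmas~\ref{lem:tv} and~\ref{lem:work} tend to zero. We first show that the periodic system started from $\varpi$ satisfies
\begin{equation}\label{eq:sup}
\sup_{t\le T}(\Phi_t-\Phi_0)\le\Sd T+o(T)\quad\text{in probability}.
\end{equation}

Let $\mathbf R$ and $\mathbf R^\pm$ be the path laws for the generators $L_0$ and $L_0\pm\mathcal D$, all started from $\varpi$. Define the path functionals
\[
\cN_t=\Phi_t-\Phi_0-\int_0^tL_0\Phi,\qquad\cC_t=\int_0^t\gamma,\qquad\cN^\pm=\cN\mp\cC .
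\]
Then $\d\mathbf R^\pm/\d\mathbf R=\exp(\pm\cN_T/2-\cC_T/4)$, and $\cN^\pm$ is an $\mathbf R^\pm$-martingale with bracket $2\cC$. Let a hat denote time reversal on $[0,T]$. Since $\mathbf R$ is reversible, Lemma~\ref{lem:work} gives
\[
\KL(\mathbf R^+|\widehat{\mathbf R}^-)=\tfrac12\E_{\mathbf R^+}[\cN_T+\widehat\cN_T]=-\E_{\mathbf R^+}\int_0^TL_0\Phi\d t\longrightarrow0 .
\]
So $\|\mathbf R^+-\widehat{\mathbf R}^-\|_{\rm TV}\to0$.

Under $\PP$, the ergodic theorem and the choice of $\tilde v$ give $T^{-1}\int_0^T|\alpha(\Z_t)|_M^2\d t\to\Sd$ in probability. By Lemmas~\ref{lem:tv} and~\ref{lem:work}, $\cC_T/T\to\Sd$ in probability under $\mathbf R^+$, and hence also under $\widehat{\mathbf R}^-$. A continuous martingale whose bracket is of order $T$ in probability has a maximum of order $\sqrt T$ in probability. This applies to $\cN^+$ under $\mathbf R^+$. It also applies to $\widehat\cN^-$ under $\widehat{\mathbf R}^-$, and the conclusion transfers to $\mathbf R^+$. The pathwise identity
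\[
\Phi_t-\Phi_0=\cC_t+\tfrac12\big(\cN_t^+-\widehat\cN^-_T+\widehat\cN^-_{T-t}\big)
\]
now proves~\eqref{eq:sup}.

Fix a smooth $w\ge0$ with $w(x)=0$ for $x\le0$ and $w(x)=2x$ for $x\ge1$. Put $E_*=(\Sd+\varepsilon/2)T$ and $k=\lceil1/h\rceil$, and define
\[
U=V-\log\nu-\Phi+w(hs-E_*),\qquad p_0=k^{-1}\rho\,\nu\,\mathbf 1_{\{-k\le s\le0\}} .
\]
Again let $y=s/\sqrt\Gamma$. Modulo $1$, the initial law is $\varpi$, and the system agrees with the periodic one until $hs$ reaches $E_*$. Since $hs_t\le\Phi_t-\Phi_0+2\eta$, \eqref{eq:sup} shows that this happens before time $T$ with probability tending to zero. Thus $\|\QQ-\PP\|_{\rm TV}\to0$.

We have $x-w(x)\le2-|x|$. Summing over the periods of $\nu$ gives $\int e^{-U}\d z\d s\le C_0e^{E_*}/h$ with an absolute constant $C_0$. On the support of $p_0$, the term $w(hs-E_*)$ vanishes and $\Phi\ge-3$. There we obtain $\log(p_0/\pi)\le E_*+3+\log C_0$. Hence $F_0\le(\Sd+\varepsilon)T$ for large $T$.
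\end{proof}

\subsection{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By density of $C_c^\infty$, there is $a\in C_c^\infty(\R^D;\R^D)$ with $\int(2a\cdot v-|a|_M^2)\rho>S'$. Take an even $\chi\in C_c^\infty$ equal to $1$ near the origin, and set
\[
\psi(z,z')=\tfrac12\big(a(z)+a(z')\big)\cdot(z'-z)\,\chi(z'-z),\qquad\omega=\psi+1-e^{-\psi}.
\]
The function $\psi$ is antisymmetric. The function $\omega$ lies in $C_c^\infty(\R^{2D})$ and vanishes on the diagonal. Dynkin's formula in $z'$ and an integration by parts give, as $\Delta\to0$,
\[
\frac{\E_{\PP}\,\omega(\Z_0,\Z_\Delta)}{\Delta}\longrightarrow
\int\big(2a\cdot g+2M:\nabla a-|a|_M^2\big)\rho=\int\big(2a\cdot v-|a|_M^2\big)\rho .
\]
So $\E_\PP\,\omega(\Z_0,\Z_\Delta)>S'\Delta$ for all small $\Delta$.

Now take a relaxing equilibrium system, and let the index $k$ stand for the time $k\Delta$. Put $u_k=\d p_k/\d\pi$. By reversibility, the equilibrium law of two consecutive states $(x,x')$ is symmetric. With respect to that law, $(X_k,X_{k+1})$ has density $u_k(x)$, and $(X_{k+2},X_{k+1})$ has density $u_{k+1}(x')$. The relative entropy of the first pair with respect to the second is therefore
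\[
\E\log u_k(X_k)-\E\log u_{k+1}(X_{k+1})=F_k-F_{k+1}.
\]
The variational inequality $\KL(P|Q)\ge\E_P\psi+1-\E_Qe^\psi$, applied to $\psi$ composed with the encoder, gives
\[
F_k-F_{k+1}\ge\E\,\psi(\Z_k,\Z_{k+1})+1-\E\,e^{-\psi(\Z_{k+1},\Z_{k+2})}.
\]
Since $\psi$ is bounded, the right side is at least $S'\Delta$ when $\varepsilon$ is small enough. The choice of $\varepsilon$ does not depend on $k$, on $T$ or on the system. Sum over $0\le k\le\lfloor T/\Delta\rfloor-2$, and use that $F_t$ is nonincreasing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curl}]
Put $a=-\nabla_zU$ and $w=-\nabla_z\log(\bar p/\pi)=a-\nabla_z\log\bar p$. The entropy dissipation formula~\cite[Section 5.2]{bgl} expresses $F_0-F_T$ as the time integral of the relative Fisher information $\int|\nabla\log(p_t/\pi)|^2p_t$. This functional is convex, so
\[
\int|w|^2\bar p\le(F_0-F_T)/T .
\]
In particular $\nabla_z\bar p$ is integrable, and $\E[w\mid z]=f-\nabla\log\bar\rho$.

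Let $\nu=\bar p/\bar\rho$, and let a tilde denote subtraction of the conditional mean given $z$. Then $\nabla_z\log\nu=\tilde a-\tilde w$. The marginal $\bar\rho$ is locally bounded below, because $p_t$ is continuous and positive for $t>0$. Hence $|a|\nu$ and $|a||\nabla_z\nu|$ are integrable over $\mathcal B\times\R^d$ for every ball $\mathcal B$. Since $a$ is a gradient in $z$, we have $\curl_z(\nu a)=\nabla_z\nu\wedge a$. Integrating in $y$ gives, in the sense of distributions,
\[
\curl f=\E[(\tilde a-\tilde w)\wedge\tilde a\mid z]=-\E[\tilde w\wedge\tilde a\mid z].
\]
By the Cauchy--Schwarz inequality, $|\curl f|^2\le\mathcal V\,\E[|\tilde w|^2\mid z]$. Insert this into
\[
\E[|w|^2\mid z]=|f-\nabla\log\bar\rho|^2+\E[|\tilde w|^2\mid z]
\]
and integrate against $\bar\rho$.
\end{proof}

\end{document}
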